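# What training conceals about neural network complexity and generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benevolent Training Hypothesis (BTH) holds that a neural network (NN) that trains well is learning a simple function. We show that it fails for deep ReLU networks trained by plain stochastic gradient descent (SGD) from the identity initialization. We first prove that SGD can install an approximate copy of any prescribed network while every Jacobian, at every training point and every iteration, has norm at most 2. We then construct distributions on which the same bound holds and the length of the whole parameter trajectory *tends to zero*, yet the generalization gap *tends to one*. The depth and hidden width are poly-logarithmic in the sample size. Thus the exponential dependence on depth in norm-based generalization bounds cannot be removed by assuming that training is fast, short and steady. Finally, we exhibit two runs that agree in all weights, gradients and outputs to super-polynomial precision, of which only one generalizes.

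## 1 Introduction

Whoever trains a neural network (NN) watches the run. The loss should fall quickly, the gradients should stay moderate, and the weights should settle without wandering far. If a run is flawless in all these respects, must the network compute a simple function, and must it generalize?

Loukas, Poiitis and Jegelka [1] named the expectation that it should the *Benevolent Training Hypothesis* (BTH). Experiments support it, as corrupted labels slow training down [2, 3]. It is also a theorem in three neighboring settings: (a) for smooth losses, short training implies generalization [4]; (b) for smooth activations, small Jacobians on the training set give a sample complexity polynomial in the depth [5]; and (c) the same holds for ReLU activations if the pre-activations are bounded away from zero [6]. For general ReLU networks, it is shown in [1] that the updates of the first layer bias measure the Lipschitz constant at the training points. To reach other inputs, that work assumes that their activations are spanned by those of the training set, or it combines Dropout with a path coverage condition.

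This leaves open the case of a ReLU network trained by plain stochastic gradient descent (SGD). One can write down by hand a network that is flat at the training points and steep elsewhere, but the BTH concerns the networks that training *reaches*. Since SGD changes a weight only when a training point uses it, one might expect any amplification it builds to be felt by some training point at some time. We prove that this is false.

### 1.1 Quantifying good training behavior

A negative result is stronger the more it demands of the run. We call a run *benevolent* only if it fits the data, its total step size and trajectory length are small, its activation patterns freeze early, and all hidden states and all Jacobians between layers are bounded by 2. The last condition is imposed at every training point and every iteration. It covers both the steadiness of [1] and the data-dependent quantities of [5].

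### 1.2 Main findings: separating training behavior from complexity and generalization

**Complexity far from the training data.** Section 4 shows that a benevolent run can install an approximate copy of any ReLU network, at the same depth and polynomially larger width (Theorem 1). The result can oscillate $2^d$ times along a segment, where $d$ is the depth (Corollary 1). Its Lipschitz constant can be essentially as large as its distance to initialization permits (Corollary 2).

**Generalization.** Section 5 contains our main result: the hidden behavior can occupy almost all of the data distribution. On $N$ i.i.d. samples, with depth and hidden width $\operatorname{polylog}N$, SGD can travel a total length $o(1)$, be benevolent throughout, and err on a $1-o(1)$ fraction of fresh points (Theorem 2). Watching other statistics does not help, because the run can be matched almost exactly by one that generalizes (Theorem 3).

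The proofs are collected in Appendix A.

## 2 Related works

**Norm-based and Jacobian-based bounds.** The bounds of [7, 8] scale with a product of layer norms. The accompanying lower bounds concern whole norm balls rather than the output of an algorithm. Later work replaced the product by quantities measured on the training set, at the price of bounding a compressed network [9], assuming smooth activations [5], or dividing by the smallest pre-activation [6]. Theorem 2 shows that some such price is necessary, even for SGD iterates and even if the Jacobians are controlled along the entire trajectory.

**Overfitting by gradient methods.** Gradient descent and multi-pass SGD can overfit specially designed convex losses [10, 11, 12, 13]. The device of high-dimensional coordinates that separate the sample from the population goes back to [14, 15], and we use it too. Our runs are far too short for a convex construction: with our step sizes, iteration counts and gradient norms, the stability bound of [16] would force a vanishing gap. Other impossibility results concern uniform convergence [17] and uniformly tight bounds in overparameterized problems [18].

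**The complexity that training can reach.** Deep networks can express exponentially many oscillations [19]. Hanin and Rolnick [20] give evidence that trained networks typically stay far from this extreme. Arbitrary computations can be obtained by programming the initialization [21], or by layerwise training on hierarchical labels [22]. Here the initialization contains no program, all layers are trained together, and the computation is never carried out on a training point.

**Identity initialization.** Identity layers have been studied both in theory [23, 24] and as a practical initialization [25]. Our proof uses the balance between the incoming and outgoing weights of a neuron, due to Du, Hu and Lee [26].

## 3 Preliminaries and background

We consider fully connected ReLU networks without biases:
$$h_0=x,\qquad h_l=(W_lh_{l-1})_+\quad(l=1,\dots,d),\qquad f(x)=h_d .$$
Every layer has $2n$ neurons, and the input dimension is at least $2n$. The *identity initialization* is $W_1=[\,I\ \ 0\,]$ and $W_l=I$ for $l\ge2$.

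Given $N$ training pairs $(x_i,y_i)$, SGD draws one pair uniformly with replacement at each iteration. It then takes a gradient step of constant size $\alpha$ on $\frac12\|f(x_i)-y_i\|^2$ in all the weights $w=(W_1,\dots,W_d)$. As usual, the derivative of the ReLU at zero is zero.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|M|$ for the largest absolute entry of $M$, and $\lambda_f$ for the global Lipschitz constant of $f$. The parameters $w$ are treated as a vector.

### 3.1 Activation patterns and Jacobians

Let $S_l(x)$ be the diagonal 0/1 matrix that marks the positive entries of $h_l$. The Jacobian from layer $l\ge0$ to layer $l'>l$ is
$$J_{l\to l'}(x)=S_{l'}W_{l'}\cdots S_{l+1}W_{l+1}.$$
In the interior of a linear region, $\|J_{0\to d}(x)\|$ is the local Lipschitz constant of $f$.

### 3.2 Benevolent runs

**Definition 1.** A run is *$L$-benevolent* if the following hold.

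- **(a) Short.** The sum of the step sizes and the trajectory length $\sum_t\|w^{(t+1)}-w^{(t)}\|$ are both at most $L$.
- **(b) Steady.** At every iteration and every training point, $\|h_l\|\le2$ and $\|J_{l\to l'}\|\le2$ for all layers.
- **(c) Settled.** No activation pattern on the training set changes after the first $1/n$ fraction of the run.
- **(d) Successful.** The training loss falls by a factor of at least $\sqrt n$, and in the end $\|f(x_i)-y_i\|\le1/n$ for all $i$.

By (b), the gradient that a first layer bias would receive is at most twice the residual. This is the steadiness condition of [1], with constant 2 and from the first iteration on.

## 4 Benevolent training can hide any network

### 4.1 Writing a matrix into every layer

Any ReLU network with non-negative inputs is obtained by iterating a single map $z\mapsto(Gz)_+$. One places its weight matrices below the block diagonal of $G$ and keeps a constant coordinate for the biases. It therefore suffices to simulate such iterations.

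**Theorem 1 (Hidden network).** *Let $G\in\mathbb R^{k\times k}$, $d\ge1$ and $\epsilon\in(0,1]$. For some $n\le\operatorname{poly}(k,\ d|G-I|,\ 1/\epsilon)$ there are a training set of size $N\le3n^3$, a linear isometry $U:\mathbb R^k\to\mathbb R^{2n}$, a step size and a number $\operatorname{poly}(n)$ of iterations with the following property.*

*Start SGD from any weights that are entrywise within $n^{-8}/d$ of the identity initialization. With probability at least $1-1/N$, the run is $(n^4/\sqrt d)$-benevolent and, for every $z_0\ge0$, the trained network on input $Uz_0$ satisfies*
$$\big\|h_l-U(Gz_{l-1})_+\big\|\le\epsilon\max_{l'<l}\|z_{l'}\|\qquad(l=1,\dots,d),\qquad\text{where } z_l=U^\top h_l .$$

**Intuition.** Every training input has three non-zero coordinates, and its label differs from it by about $1/n$. On such an input only three neurons per layer fire, so the network is almost the identity. A dense input activates $n$ neurons per layer, and the many small weights then add up to a prescribed matrix.

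**Why the training points do not notice.** Small positive weights would normally spread activity from three neurons to all the others, exposing the hidden network. To prevent this, we split the neurons into two halves and let the labels teach the halves to inhibit each other. Every training input meets both halves, so it silences all neurons outside its support. The proof must show that the inhibition is learned ahead of the excitation at all times, and that the layers remain nearly equal to one another.

### 4.2 Corollaries: oscillations and the global Lipschitz constant

**Corollary 1 (Oscillations).** *For every $d$ there is a $\operatorname{poly}(d)$-benevolent run, with width, sample size and number of iterations $\operatorname{poly}(d)$, whose output has at least $2^d$ linear pieces on a unit segment and has $\lambda_f\ge0.3\cdot2^d$.*

Any network at distance $D$ from the identity initialization satisfies
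$$\lambda_f\le\prod_l\|W_l\|\le\big(1+D/\sqrt d\big)^d,$$
by the AM–GM and Cauchy–Schwarz inequalities. Benevolence improves at most the constant in front of $D$:

**Corollary 2 (Distance to initialization).** *For all $a\ge1$ and $d\ge1$ there is an $(n^4/\sqrt d)$-benevolent run with $n=O(a^{10})$ that ends at distance $D=O(a/\sqrt d)$ from the identity initialization and has $\lambda_f\ge(1+a/d)^d$.*

For example, $a=d^{1/100}$ gives a trajectory whose length tends to zero and a Lipschitz constant of at least $2^{d^{1/100}}$.

## 5 Benevolent training does not imply generalization

The inputs on which Section 4 finds complex behavior look nothing like the training data. One could still hope that the BTH holds on typical inputs, which is all that generalization needs. This section shows that it does not.

### 5.1 Benevolent learners can overfit

**Theorem 2 (Benevolent overfitting).** *Let $N$ be sufficiently large and $1000\le d\le N$. There are an integer $n$ with $\log N\le n=O(N^{70/d}\log^{10}N)$, a distribution with inputs in $\mathbb R^{2n+N^2}$, a step size and a number $\operatorname{poly}(N)$ of iterations with the following property. The labels are a function of the inputs, and both have norm at most 2.*

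*Draw $N$ i.i.d. training points, and start SGD from any weights that are entrywise within $N^{-7}$ of the identity initialization. With probability at least $1-1/N$, the run is $(n^4/\sqrt d)$-benevolent and the trained network satisfies*
$$\Pr_{(x,y)}\big[\,\|f(x)-y\|\ge N/2\,\big]\ \ge\ 1-\frac2n .$$
*In particular, for $d=\lceil\log^{100}N\rceil$ the hidden width is $O(\log^{10}N)$, and the total step size and the trajectory length are $O(\log^{-10}N)$.*

Define the generalization gap by the clipped loss $\min\{1,\|f(x)-y\|\}$. The theorem gives a gap of at least $1-3/n$, and hence:

**Corollary 3.** *There are no constants $C,c>0$ such that, for all architectures and distributions, the probability that SGD is 1-benevolent and has a gap above $(dn\log N)^C/N^c$ tends to zero. This remains so if the number of parameters is required to be $\operatorname{poly}(N)$.*

The example is also one of binary classification. Assign to $x$ the class $\operatorname{sign}(\mathbf 1^\top y-\frac12)$ and predict $\operatorname{sign}(\mathbf 1^\top f(x)-\frac12)$. Every training point is then correct with margin $0.4$, and the test error is at least $1-2/n$.

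**Intuition.** A $1/n$ fraction of the data builds a hidden amplifier, as in Corollary 2. Every other input consists of a private coordinate and a minute *seed* that would set off the amplifier. The first visit to such a point makes a minute change to its private weights, which erases the seed for good. All training seeds are gone before the amplifier exists. Fresh points keep theirs.

**Dependence on depth.** In this construction $\prod_l\|W_l\|=N^{O(1)}$. The spectral bound of [7] becomes non-trivial once $N$ exceeds $(\prod_l\|W_l\|)^2$ times polynomial factors. For benevolent SGD its dependence on the product of norms is therefore necessary, up to the value of the exponent. The entrywise $\ell_1$ norms of our layers are $O(n^2)$, so the bound of [5] does not extend to ReLU activations.

**Dependence on the data distribution.** The failure is not due to a large covering number. The proof allows the support of the distribution to be covered by $3n^3$ balls of radius $2/N$.

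**Understanding the assumptions.** The theorem is a worst-case statement with large constants. It does not contradict the theorems of [1], whose span and coverage conditions fail here. On a point whose seed has been erased, the first layer pre-activations are strictly negative and the later ones are zero. Its parameter gradient and input Jacobian thus vanish however the ReLU is differentiated at zero. Its Jacobians between hidden layers vanish under the usual convention.

**The effect of batching.** All our results also hold for full-batch gradient descent, with one step in place of each round of Appendix A. The run of Theorem 2 then takes $O(n^7)$ steps, which is poly-logarithmic in $N$ once $d\ge\log N$.

### 5.2 Runs that cannot be told apart

Definition 1 might simply be watching the wrong quantities. The next result applies to all statistics that depend stably on the run.

**Theorem 3 (Indistinguishable runs).** *Let $N$ be sufficiently large, $\exp(-N^{1/200})\le\epsilon\le N^{-5}$ and $2\log(1/\epsilon)\le d\le N$. For some $n=\Theta(\log^{10}(1/\epsilon))$ there are two distributions, and a coupling of their $N$-point samples and of SGD runs from the identity initialization, such that with probability at least $1-1/N$:*

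1. *Both runs are $(n^4/\sqrt d)$-benevolent.*
2. *At every iteration, the two parameter vectors are within distance $\epsilon$. Corresponding training points have the same labels and activation patterns, and their inputs, hidden states, outputs and loss gradients are within distance $\epsilon$.*
3. *The first network has $\|f(x)-y\|\ge N/2$ with probability at least $1-2/n$ under its distribution. The second has $\|f(x)-y\|\le1/n$ on the whole support of its distribution.*

Consider any statistic of the quantities in item 2 that estimates the gap to within $1/3$ on both runs. Its Lipschitz constant, with respect to the largest change in those quantities, must be at least $1/(4\epsilon)$. For $\epsilon=e^{-\log^2N}$ this exceeds every polynomial in the sample size and the number of parameters. A held-out set, in contrast, separates the two runs at once.

## 6 Conclusion

For deep ReLU networks, a short and steady trajectory implies neither a simple function nor a small generalization gap. SGD can assemble a computation from pieces that are harmless on every training point, and it can shield the training set from the result. Any proof of the BTH must therefore use more than good training behavior, such as smoothness, injected noise, or properties of natural data.

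Our constructions use near-identity initialization, vector-valued outputs and layers without biases. Does benevolent overfitting also occur from a dense Gaussian initialization, with a scalar output, or with trainable biases? And which conditions on the data exclude it? We leave these questions open.

## Appendix A. Deferred proofs

Constants in $O(\cdot)$ are absolute, and in particular independent of $d$. We always take $n\ge n_*$, a sufficiently large absolute constant.

Using an example $(x,y)$ with step size $\alpha$ adds $\alpha\,\delta_lh_{l-1}^\top$ to $W_l$, where
$$\delta_d=S_d\,(y-f(x)),\qquad \delta_l=S_lW_{l+1}^\top\delta_{l+1}.$$

### A.1 The main lemma

In this subsection all layers are square. Fix $\eta=10^{-5}$, $B\ge1$ and $n\ge B^{10}$, and set
$$\beta=\frac Bn,\qquad \rho=n^{-3/4},\qquad \nu=\beta n^{-1/2},\qquad \omega=\beta n^{-7/2},\qquad \zeta=n^{-6},\qquad \mu=\frac{\zeta}{dn}.$$
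Then $\beta\le\rho$, $\rho^2\le\nu$ and $\beta\le n\beta^2\le n^{-4/5}$.

**Targets.** Split the neuron indices into halves $H_1,H_2$ of size $n$. An off-diagonal entry $(j,k)$ is *inner* if $j$ and $k$ lie in the same half, and *cross* otherwise. A matrix $T$ is *admissible* if its diagonal is zero, its cross entries equal $-\beta$, and its inner entries have absolute value at most $\eta^2\beta$.

**Probes.** A *triple* is a set $K$ of three indices that meets both halves. Let $\Pi_K$ be the coordinate projection onto $K$. For each triple $K$ and each $k\in K$ we define the *probe*
$$x=e_k+\eta\sum_{j\in K\setminus\{k\}}e_j,\qquad y=x+\Pi_KTx .$$
There are $m=3n^2(n-1)$ probes. A probe is *confined* if, in every layer, the active neurons are exactly those in $K$.

**Schedules.** A *fair schedule* starts from the identity and has $R$ rounds, where $\log n\le\zeta R\le n^{1/10}$. In each round the probes are used in any order, singly or in batches, and the step sizes spent on each probe sum to a number in $[\mu,2\mu]$. The first round may also contain arbitrary *extra changes* to the weights, of total absolute value at most $n^{-8}/d$ in each entry. A perturbed initialization counts as an extra change. The first $n$ rounds are the *warm-up*.

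Write
$$E_l=W_l-I,\qquad \bar E=\sum_lE_l,\qquad Z=\bar E-T,\qquad \|E\|_*=d\max_l|E_l| .$$

**Lemma 1.** *For every admissible $T$ and every fair schedule:*

1. *During the warm-up, $\|E\|_*\le\omega$. At all times $\|E\|_*\le\rho$, and the off-diagonal entries of $dE_l$ are $O(\beta)$.*
2. *From the end of the warm-up on, every probe is confined.*
3. *The residual of each probe has norm at least $\beta/2$ at the start and $O(\nu)$ at the end. At the end, the off-diagonal entries of $dE_l-T$ are $O(\beta n^{-2/5})$, and all absolute row and column sums of $dE_l-T$ are at most $n^{-1/4}$.*
4. *At all times, the hidden states and Jacobians at the probes have norm at most $3/2$. The probe updates have total step size $O(n^{2.1}/d)$ and total length $O(n^{1.2}/\sqrt d)$.*

The proof is an induction over the iterations. Its conclusions at a given iteration therefore use the hypotheses only up to that iteration.

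*Proof.* **Part 1: the warm-up.** Suppose that $\|E\|_*\le\omega$. Then $E_l$ and $E_l^\top$ have $\ell_\infty$ operator norm at most $2n\omega/d$. Since $x\ge0$ and the ReLU is 1-Lipschitz, $|h_l-x|=O(n\omega)$ for all $l$. Hence the neurons in $K$ are active, and $y-f(x)=\Pi_KTx+O(n\omega)$ entrywise.

Each $S_l$ fixes $\Pi_KTx$ and does not increase the $\ell_\infty$ norm, so also $\delta_l=\Pi_KTx+O(n\omega)$. Whichever other neurons are active, the probe therefore changes $E_l$ by
$$\alpha\big(\Pi_KTxx^\top+O(n\omega)\big)=-\alpha\big(\Pi_KZxx^\top+O(n\omega)\big). \tag{1}$$

Over a round, the error terms contribute $O(m\mu n\omega)=O(\zeta\nu/d)$ to each entry. The extra changes are also $O(\zeta\nu/d)$. Each index lies in $O(n^2)$ triples, so the main terms contribute $O(n^2\mu\beta)=O(n\zeta\beta/d)$. Over $n$ rounds this gives $\|E\|_*=O(\beta n^{-4})<\omega$. By induction, $\|E\|_*\le\omega$ and (1) hold throughout the warm-up.

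**Part 2: the induction hypothesis.** From the end of the warm-up on, we claim:
$$\|E\|_*\le\rho,\qquad |Z|\le2\beta,\qquad\text{every probe is confined.} \tag{H}$$
Under (H), a probe sees a product of $3\times3$ matrices, each within $O(\rho/d)$ of the identity. Thus
$$h_l=x+O(\rho),\qquad y-f(x)=-\Pi_KZx+O(\rho^2),\qquad \delta_l=y-f(x)+O(\rho\beta).$$
Its update to $E_l$ is supported on $K\times K$, where it equals
$$-\alpha\big(\Pi_KZxx^\top+O(\nu)\big). \tag{2}$$

Fix an iteration at or after the end of the warm-up, and assume that (H) held at all earlier such iterations. Parts 3–7 prove (H) at this iteration.

By (1) and (2), within any round so far, the total movement of an off-diagonal entry of $dE_l$ is $O(\zeta\beta)$. That of a diagonal entry is $O(n\zeta\beta)$. Both are smaller than $\nu$, so in the main terms we may evaluate $Z$ at the start of the round.

**Part 3: one round.** Summing (1) or (2) over a completed round, the entry $(j,k)$ of $dE_l$ changes by
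$$-\zeta_{jk}\Big(Z_{jk}+\sum_{i\ne k}\theta_{jki}Z_{ji}+O(\nu)\Big). \tag{3}$$
Here $\zeta_{jk}=d\sum\alpha x_k^2$ and $\zeta_{jk}\theta_{jki}=d\sum\alpha x_ix_k$, with both sums running over the uses of probes whose triple contains $j$ and $k$. These coefficients depend on the round but not on $l$. Averaging over $l$ shows that (3) also describes the change in $Z_{jk}$.

One triple contributes between $\mu$ and $3\mu$ to $\sum\alpha x_k^2$. For each of its two indices $i\neq k$, it contributes at most $2\mu(2\eta+\eta^2)\le5\mu\eta$ to $\sum\alpha x_ix_k$. An inner pair lies in $n$ triples, a cross pair in $2(n-1)$, and a single index in $3n(n-1)/2$. Therefore
$$\theta_{jki}\ge0,\qquad\sum_i\theta_{jki}\le10\eta,\qquad \zeta\le\zeta_{jk}\le6\zeta\ \ (j\ne k),\qquad \zeta\le\zeta_{jj}\le5n\zeta<1 .$$

**Part 4: the summed weights.** Let $q$ be the number of completed rounds and $p_q=1-(1-\zeta)^q$. Let $c\nu$ bound the error term in (3).

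If $|Z|\le z$ at the start of a round and $z\ge2c\nu$, then at its end
$$|Z_{jk}|\le z-\zeta_{jk}(z/2-c\nu)\le z-\tfrac\zeta2(z-2c\nu).$$
Initially $Z=-T$. Hence, after $q$ rounds,
$$|Z|\le\beta(1-\zeta/2)^q+2c\nu . \tag{4}$$
In particular, $|Z|\le2\beta$ at the current iteration.

The last two terms inside the bracket in (3) thus sum to at most $21\eta\beta$ in absolute value. Diagonal entries of $Z$ start at $0$ and cross entries at $\beta$, so both stay at least $-21\eta\beta$. A cross entry also satisfies $Z_{jk}\le21\eta\beta+(1-21\eta)\beta(1-\zeta)^q$, which gives
$$\bar E_{jk}\le-\tfrac34\beta p_q\qquad\text{for cross }(j,k).$$

Now let $(j,k)$ be inner. The third index of any triple containing $j$ and $k$ lies in the other half. So every $Z_{ji}$ that occurs in the sum in (3) is a diagonal or cross entry, and $-\sum_i\theta_{jki}Z_{ji}\le210\eta^2\beta$. Since $T_{jk}\le\eta^2\beta$, one round replaces $\bar E_{jk}$ by at most $(1-\zeta_{jk})\bar E_{jk}+212\,\zeta_{jk}\eta^2\beta$. It follows that
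$$\bar E_{jk}\le212\eta^2\beta\big(1-(1-6\zeta)^q\big)\le1272\,\eta^2\beta p_q\qquad\text{for inner }(j,k).$$

**Part 5: off-diagonal entries of single layers.** Only the error term of (3) depends on $l$. So $(dE_l-\bar E)_{jk}=O(q\zeta\nu)$ for $j\ne k$. Since $p_q\ge q\zeta/(1+q\zeta)$ and $q\zeta\le n^{1/10}$,
$$(dE_l-\bar E)_{jk}=O(\beta n^{-2/5}p_q). \tag{5}$$
The unfinished round moves $dE_l(j,k)$ by a further $O(\zeta\beta)$. This is $O(\beta p_q/n)$, because $q\ge n$. At the current iteration, all off-diagonal entries of $dE_l$ are therefore $O(\beta)$, and
$$dE_l(j,k)\le-\tfrac12\beta p_q\ \ \text{(cross)},\qquad dE_l(j,k)\le1300\,\eta^2\beta p_q\ \ \text{(inner)}. \tag{6}$$

**Part 6: diagonal entries of single layers.** These entries are updated about $n$ times more often, so the argument of Part 5 is too crude for them. We use the balance of [26] instead. For $l<d$, let
$$Q_{l,j}=\|W_l(j,:)\|^2-\|W_{l+1}(:,j)\|^2 .$$
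The first-order change of $Q_{l,j}$ due to any example is
$$2\alpha\big[\delta_l(j)\,(W_lh_{l-1})_j-h_l(j)\,(W_{l+1}^\top\delta_{l+1})_j\big]=0 .$$
After the first round there are no extra changes, so $Q_{l,j}$ changes only through the squared norms of the updates. A row or column moves by a total of $O(n\zeta\beta/d)$ per round. These squared norms hence sum to $O(R\,n^2\zeta^2\beta^2/d^2)=O(\beta^2/d^2)$.

Separate the diagonal entries in $Q_{i,j}$ from the others, and sum over $l\le i<l'$. This gives
$$W_l(j,j)^2-W_{l'}(j,j)^2=\big[\text{its value after round 1}\big]+\sum_{i=l}^{l'-1}X_i . \tag{7}$$
Here $X_i$ is a signed sum of the squared update norms just bounded and of $O(n)$ squared off-diagonal entries, taken now and after round 1. Thus $X_i=O(n\beta^2/d^2)$. The bracket is $O(\omega/d)$ by Part 1.

The diagonal entries of $W_l$ are close to 1, since they were so one iteration earlier. By (7), the numbers $E_l(j,j)$ for $l=1,\dots,d$ then differ from each other by $O(n\beta^2/d)$. Their average is $Z_{jj}/d=O(\beta/d)$. Together with Part 5, this yields $\|E\|_*=O(n^{-4/5})\le\rho$.

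**Part 7: confinement.** Fix a probe and argue by induction over the layers. Suppose that it is confined up to layer $l-1$, so that $h_{l-1}=x+O(\rho)$ is supported on $K$. The neurons in $K$ then remain active in layer $l$.

Let $u\notin K$. Some neuron of $K$ lies in the half opposite to $u$ and has activity at least $\eta/2$. The total activity is at most 2. By (6), the pre-activation of $u$ is at most
$$\frac{\beta p_q}{d}\Big(-\frac\eta4+2600\,\eta^2\Big)<0 .$$
This proves (H), and with it items 1 and 2.

**Part 8: the remaining items.** For the probe with main index $k$, some $j\in K$ lies in the half opposite to $k$, and $(Tx)_j\le-\beta+\eta^2\beta$. This gives the initial residual.

At the end, (4) and $\zeta R\ge\log n$ give $|Z|=O(\nu)$, so the residuals are $O(\nu)$. The claim on off-diagonal entries follows from (5). The row and column sums are then $O(Bn^{-2/5})+\rho\le n^{-1/4}$. This proves item 3.

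During the warm-up, $\prod_l(1+\|E_l\|)\le e^{2n\omega}$. After it, $S_l=\Pi_K$ for all $l$. The first factor of a Jacobian then has norm $\|\Pi_KW_{l+1}\|\le1+\sqrt{6n}\,\rho/d$, and each later factor acts as $\Pi_KW_i\Pi_K$, of norm at most $1+3\rho/d$. This bounds the Jacobians and the hidden states.

The total step size is at most $2\mu mR=O(n^{2.1}/d)$. By (1) and (2), a use with step size $\alpha$ moves $w$ by $O(\alpha\beta\sqrt d)$. As $\beta\le n^{-0.9}$, item 4 follows. ∎

**SGD on the probes.** Take the $m$ probes as the training set. Let $\alpha=1.5\mu/m$, and run $R=\lceil n^6\log n\rceil$ rounds of $m^2$ iterations each. By Chernoff's bound, every probe is drawn between $0.9m$ and $1.1m$ times in every round, except with probability $2mRe^{-\Omega(m)}\le1/m$. The schedule is then fair, and Lemma 1 shows that the run is $(n^4/\sqrt d)$-benevolent.

### A.2 Proof of Theorem 1

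Let $B=\max\{1,\ kd|G-I|/\eta^2\}$. Let $n$ be the smallest multiple of $k$ that is at least $\max\{B^{10},(4/\epsilon)^4,n_*\}$. Split $H_1$ into $k$ equal groups, and let the columns of $U$ be their normalized indicator vectors. Note that $(Uz)_+=Uz_+$.

Take the inner entries of $T$ from the matrix $d\,U(G-I)U^\top$. All entries of that matrix are at most $kd|G-I|/n\le\eta^2\beta$ in absolute value, so $T$ is admissible. Train on its probes as above.

The spectral norm of a matrix is at most its largest absolute row or column sum. By Lemma 1, the $H_1\times H_1$ block of each trained layer therefore equals
$$I+U(G-I)U^\top+F_l,\qquad \|F_l\|\le\frac{n^{-1/4}+\beta}d\le\frac\epsilon{2d}.$$
The cross weights are negative, so on the input $Uz_0\ge0$ no neuron of $H_2$ ever fires.

Let $\epsilon_l=\|h_l-U(Gz_{l-1})_+\|$ and $\epsilon_0=0$. Since $Uz_l$ is the orthogonal projection of $h_l$ onto the range of $U$, we have $\|h_l-Uz_l\|\le\epsilon_l$. On $H_1$, the pre-activation of layer $l$ is
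$$UGz_{l-1}+(h_{l-1}-Uz_{l-1})+F_lh_{l-1}.$$
Hence $\epsilon_l\le\epsilon_{l-1}+\frac\epsilon{2d}\|h_{l-1}\|$. With $M_l=\max_{l'<l}\|h_{l'}\|$, this gives $\epsilon_l\le\epsilon M_l/2$. Finally, $\|h_{l'}\|\le\|z_{l'}\|+\epsilon M_l/2$ for $l'<l$, so $M_l\le2\max_{l'<l}\|z_{l'}\|$. ∎

### A.3 Proof of Corollary 1

We use a robust form of the folding map of [19]. For $z=(c,u_1,\dots,u_4)$ put $v(z)=u_1-u_2-u_3+u_4$ and
$$Gz=(c,\ 8v-2c,\ 8v-3c,\ 8v-5c,\ 8v-6c).$$
For $c>0$, the value $v((Gz)_+)$ lies in $[0,c]$. It is $0$ when $v/c\notin(\frac14,\frac34)$, and it is $c$ when $v/c\in[\frac38,\frac58]$.

Apply Theorem 1 with $\epsilon=10^{-4}/d$ and $z_0=(1,t,0,0,0)$ for $t\in[0,1]$. By induction on $l$, we have $\|z_l\|\le20$, each layer adds an error of at most $0.002/d$, and the first coordinate stays within $0.002$ of 1.

The functions $v_l(t)=v(z_l)$ are continuous. If $v_{l-1}\le0.2$ or $v_{l-1}\ge0.8$, then $v_l\le0.2$. If $v_{l-1}=1/2$, then $v_l\ge0.8$. So each passage of $v_{l-1}$ between the levels $0.2$ and $0.8$ yields two passages of $v_l$, in opposite directions.

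As $v_0(t)=t$, the function $v_d$ makes $2^d$ alternating passages, and one of them takes place in an interval of length at most $2^{-d}$. Both claims follow, since $v_d$ is a linear functional of $f$ of norm 2. ∎

### A.4 The amplifier and the proof of Corollary 2

For $a\ge1$, let $B=(a+1)/\eta^2$ and $n=\max\{\lceil B^{10}\rceil,n_*\}$. The *amplifier* is the admissible $T$ whose inner entries are $(a+1)/n$ on $H_1$ and $0$ on $H_2$.

**Lemma 2.** *Let $W_1,\dots,W_d$ be the layers at the end of a fair schedule for the amplifier.*

1. *If $h\ge0$ has $\min_{H_1}h\ge u>0$ and $\max_{H_2}h\le4u/n$, then $h'=(W_lh)_+$ has $\min_{H_1}h'\ge(1+a/d)u$ and $\max_{H_2}h'\le\max_{H_2}h$.*
2. *On the input $s(\frac1n\mathbf 1_{H_1}+\mathbf 1_{H_2})$ with $s>0$, all activities are at most $2s$.*

*Proof.* By Lemma 1, the inner weights on $H_1$ are positive and each of their row sums is $(a+1+o(1))/d$. The cross weights lie in $[-2\beta/d,-\beta/(2d)]$. The $H_2\times H_2$ block of $E_l$ has absolute row sums at most $n^{-1/4}/d$.

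For item 1, a neuron of $H_1$ receives at least
$$\Big(1+\frac{a+1-o(1)-\rho-8\beta}d\Big)u\ \ge\ \Big(1+\frac ad\Big)u .$$
With $M=\max_{H_2}h$, a neuron of $H_2$ receives at most $M+(n^{-1/4}M-Bu/2)/d\le M$.

For item 2, we show by induction that in layer $l$ the activities are at most $s/n$ on $H_1$ and within $sl/(2d)$ of $s$ on $H_2$. In the next layer, a neuron of $H_1$ receives at most $s/n+(O(B)s/n-Bs/4)/d\le s/n$. The activity of a neuron of $H_2$ changes by at most $(2sn^{-1/4}+2Bs/n)/d\le s/(2d)$. ∎

To prove Corollary 2, train on the probes of the amplifier. By item 1, every coordinate of $f(\mathbf 1_{H_1})$ in $H_1$ is at least $(1+a/d)^d$, while $f(0)=0$. By Lemma 1, each $E_l$ has Frobenius norm $O((n\beta+\sqrt n\rho)/d)=O(a/d)$. Hence $D=O(a/\sqrt d)$. ∎

### A.5 Proof of Theorem 2

**Part 1: the distribution.** The construction has a gain parameter $\Gamma\ge N^7$. Here we take $\Gamma=N^7$, and Theorem 3 will use larger values.

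Let $T$ be the amplifier with $a=d(\Gamma^{1/d}-1)$, so that $(1+a/d)^d=\Gamma$. We have $\log\Gamma\le a\le\Gamma^{1/d}\log\Gamma$. This gives the stated bounds on $n$, and also $n\le N^{1/10}$ for large $N$. Fix any $\kappa\in[1/N,1]$, and put
$$s=N/\Gamma\le N^{-6},\qquad\gamma=n^{-3},\qquad v=\mathbf 1_{H_1}+\tfrac1n\mathbf 1_{H_2}.$$

With probability $1/n$, the distribution returns a uniformly random probe, padded with zeros. Otherwise it returns a *token*
$$x=(sv,\ \kappa e_i),\qquad y=-\gamma\mathbf 1,\qquad i\text{ uniform in }\{1,\dots,N^2\}.$$
The choice $\kappa=1/N$ gives the covering claim of Section 5.1.

We call the last $N^2$ columns of $W_1$ *private*, and we apply Lemma 1 to the remaining square blocks. Probes neither read nor change the private columns. The initial perturbation is at most $n^{-8}/(2d)$ on the square blocks and at most $s/n^2$ on the private columns.

**Part 2: the schedule.** Run $R=\lceil n^6\log n\rceil$ rounds of $N^2$ iterations each, with
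$$\alpha=\frac{1.5\,\mu mn}{N^2}.$$
Then $\alpha N^2\le5n^{-3}/d$ and $\alpha\ge N^{-3.3}$.

By Chernoff's bound, the following two events hold together with probability at least $1-1/N$:

- every probe occurs $(1\pm0.1)N/(mn)$ times in the sample;
- every training point is drawn $(1\pm0.1)N$ times in every round.

Indeed, the means are at least $N^{0.6}/3$ and there are $\operatorname{poly}(N)$ conditions. We condition on these events. Each probe then receives a total step size in $[\mu,2\mu]$ per round, and each training token is visited in the first round.

**Part 3: the seeds are erased.** We show by induction over the iterations that the tokens cause only extra changes of the kind a fair schedule allows.

Consider the first visit to a token with index $i$. It occurs in the first round, so $\|E\|_*\le\omega$, and the private column $i$ still has its initial value. In every layer, the pre-activation is
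$$sv+O(sn\omega+s/n^2)$$
entrywise. So all neurons are active, with activity at most $2s$. The residual is $-\gamma\mathbf 1+O(s)$, and every entry of every $\delta_l$ lies in $[-2\gamma,-\gamma/2]$.

The visit lowers each entry of the square blocks by at most $4\alpha\gamma s$. Over the first round these changes total at most
$$4\gamma s\,\alpha N^2\le20\,sn^{-6}/d\le n^{-8}/(2d). \tag{8}$$

The visit also lowers each entry of the private column $i$ by at least $\alpha\kappa\gamma/2$. By Lemma 1, the rows of the square block of $W_1$ always have $\ell_1$ norm at most $1+2n\rho\le n$. From then on, every first layer pre-activation of this token is at most
$$ns+s/n^2-\alpha\kappa^2\gamma/2\ \le\ 2N^{-5.9}-N^{-5.6}/2\ <\ 0 .$$
Its output and gradient are thus zero for the rest of the run, and its private column never changes again. This completes the induction, so the schedule is fair.

**Part 4: the run is benevolent.** We check Definition 1.

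(a) The total step size is $\alpha N^2R=O(n^{3.1}/d)$. The token updates have total length $O(\alpha N^2\gamma\sqrt{nd})=O(1/\sqrt d)$. The probe updates are covered by Lemma 1.

(b) The private block always has Frobenius norm $o(1)$, so the bounds of Lemma 1 at the probes remain below 2. Before its first visit, a token sees layers whose norms have product $1+o(1)$ over any range of layers. After it, all its $S_l$ vanish.

(c) The patterns of the tokens are fixed after one round, and those of the probes after $n$ rounds.

(d) The final residuals are $O(\nu)$ on probes and $\gamma\sqrt{2n}$ on tokens. Both are below $1/n$. The mean training loss starts at $\Omega(\beta^2/n)$ and ends at $O(\nu^2/n+n\gamma^2)=O(\beta^2/n^2)$.

**Part 5: fresh points.** With probability at least $(1-1/n)(1-1/N)\ge1-2/n$, a fresh point is a token whose index does not occur in the sample. Its private column has not been changed, so it contributes at most $s/n^2$ in absolute value to each pre-activation.

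Apply Lemma 2(1) to $sv$ and add this contribution. We get
$$\min_{H_1}h_1\ge(1+a/d)\,s/2,\qquad \max_{H_2}h_1\le2s/n .$$
Lemma 2(1) now applies to each of the remaining layers. Every output coordinate in $H_1$ is therefore at least $\Gamma s/2=N/2$, whereas the label is negative. ∎

For the discussion in Section 5.1, note also that $\prod_l\|W_l\|\le2(1+O(a)/d)^d\le\Gamma^{O(1)}$.

### A.6 Proof of Theorem 3

The trained network amplifies its inputs exponentially. We first show that training does not amplify perturbations of the weights in the same way.

**Lemma 3.** *Consider two fair schedules for the same $T$ that differ only in their extra changes. Suppose that these changes are non-positive and total at most $\xi/d$ in each entry. Then every probe is confined at all times in both runs, and $\|E-E'\|_*=O(B\xi)$ at all times.*

*Proof.* **Confinement.** By Lemma 1, only the warm-up needs attention. While all off-diagonal weights are non-positive, no neuron outside $K$ is active. Each $j\in K$ has a partner in $K$ from the opposite half, so $(Tx)_j\le-\eta\beta+\eta^2\beta$. By Part 1 of the proof of Lemma 1, $\delta_l(j)<0$. The update is therefore non-positive, and the claim follows by induction.

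**One update.** Let $\Delta$ be the maximum of $\|E-E'\|_*$ over the run. Write the update of a confined probe as
$$\alpha\big(-\Pi_KZxx^\top+\Psi_l(E)\big),$$
where $\Psi_l$ is a polynomial in the $K\times K$ blocks. We claim that $\Psi_l$ is $O(\rho)$-Lipschitz with respect to $\|\cdot\|_*$ on the ball $\|E\|_*\le\rho$.

On these blocks, $\prod_l(I+E_l)-I-\bar E$ is $O(\rho)$-Lipschitz. The residual $g=y-f(x)$, and the deviation of any partial product from $I$, are $O(\rho)$ in size and $O(1)$-Lipschitz. Each term on the right of
$$\delta_lh_{l-1}^\top-gx^\top=(\delta_l-g)h_{l-1}^\top+g(h_{l-1}-x)^\top$$
contains two such factors. This proves the claim.

**Summed weights.** Let $Y=\bar E-\bar E'$. Within a round, the probes change each entry of $d(E_l-E_l')$ by $O(n\zeta\Delta)=O(\rho\Delta)$. After the first round, $|Y|=O(\xi+\rho\Delta)$. In later rounds $Y$ obeys the recursion (3), with $O(\rho\Delta)$ in place of $O(\nu)$. The argument for (4) gives $|Y|=O(\xi+\rho\Delta)$ at all times.

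**Off-diagonal entries.** Only $\Psi_l$ and the extra changes depend on $l$. The probes that touch a given off-diagonal entry have total step size $O(\zeta R/d)$. So the off-diagonal entries of $d(E_l-E_l')$ are $O(\Delta_1)$, where
$$\Delta_1=\xi+n^{1/10}\rho\,\Delta .$$

**Diagonal entries.** Subtract the identities (7) of the two runs.

- The brackets differ by $O(\Delta_1/d)$.
- The squared off-diagonal entries in $X_i$ differ in total by $O(n\beta\Delta_1/d^2)$.
- The squared update norms in $X_i$ differ in total by $O(R\,n^2\zeta^2\beta\Delta/d^2)=O(\Delta_1/d^2)$.

Moreover,
$$W_l(j,j)^2-W_l'(j,j)^2=2(E_l-E_l')(j,j)+O(\rho\Delta/d^2).$$
Hence the numbers $d(E_l-E_l')(j,j)$ for $l=1,\dots,d$ differ from each other by $O(B\Delta_1)$. Their average is $Y_{jj}=O(\Delta_1)$.

Altogether, $\Delta=O(B\Delta_1)=O(B\xi+n^{-0.55}\Delta)$, and so $\Delta=O(B\xi)$. ∎

We now prove the theorem. Use the construction of Appendix A.5 with $\Gamma=N^2/\epsilon$ and $\kappa=1$, so that $s=\epsilon/N$. Since $d\ge\log\Gamma$, we have $a=\Theta(\log(1/\epsilon))$. Thus $n=\Theta(\log^{10}(1/\epsilon))$, and again $n\le N^{1/10}$. This is the first distribution.

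The second is obtained by replacing $v$ with $v'=\frac1n\mathbf 1_{H_1}+\mathbf 1_{H_2}$. We couple the two by using the same probes, the same token indices and the same SGD draws.

*Item 1.* Parts 2–4 of Appendix A.5 use only that the entries of $v$ lie in $[1/n,1]$. They therefore apply to both runs.

*Item 2.* The token updates are non-positive. By (8), Lemma 3 applies with $\xi=20sn^{-6}$ and gives $\|E-E'\|_*\le s$.

The probes are confined in both runs. In both runs, each token has all neurons active up to its first visit and none after it. So the activation patterns agree.

Up to its first visit, the vectors $\delta_l$ of a token differ between the runs by $O(s+\gamma ns)=O(s)$ entrywise. As $\alpha N^2\le1$, the private blocks differ by $O(s\sqrt n)$ in Frobenius norm. The hidden states of the tokens have entries $O(s)$ in both runs. On the probes, the vectors $h_l$ and $\delta_l$ differ by $O(s)$, by the Lipschitz bounds in the proof of Lemma 3. Every distance in item 2 is therefore $O(sn\sqrt d)$, which is at most $sN=\epsilon$.

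*Item 3.* For the first run, this is Part 5 of Appendix A.5. In the second run, all probes and all sampled tokens are training points, so they are fit to within $1/n$. A token outside the sample has a zero private column, so its outputs are at most $2s$ by Lemma 2(2). Its residual is at most $(\gamma+2s)\sqrt{2n}\le1/n$. ∎
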